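# Probe Thresholds for Zero Queueing Delay When Parallel Tasks Share a Hidden Size Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng and Wang showed that jobs of $k$ parallel tasks with independent exponential service times can be dispatched to $N$ servers at load $\lambda$ with zero asymptotic queueing delay, using $d=\omega\big(\frac{1}{(1-\lambda)\log k}\big)$ probes per task. Their impossibility result reaches only $d=\exp\big(o\big(\frac{\log N}{\log k}\big)\big)$. Their simulations suggested that the positive result is robust to correlation among tasks.

This paper studies the correlated model of those simulations, in which the service times of a job's tasks are multiplied by a common hidden factor $X$. We work in the sub-Halfin–Whitt regime, cover the range of $k$ in their achievability theorem, and allow an $o(1-\lambda)$ fraction of jobs to be dropped. For every nonconstant $X$ with $\mathbb E X=1$ and $\mathbb E|\ln X|<\infty$, we show that their policy, batch-filling, fails whenever $\limsup d(1-\lambda)<1/2$. For the same $X$, their condition $d=\omega\big(\frac{1}{(1-\lambda)\log k}\big)$ is nevertheless the exact threshold for *anonymous* policies, which see only the queue lengths of uniformly sampled servers. A different policy attains it, and no amount of memory improves it.

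If $X$ is bounded away from $0$ and $\infty$ and the dispatcher can address servers by name, the exact threshold for $d\ge1$ drops to $\log(d\log k)=\omega\big(\frac{\log N}{\log k}\big)$. For polynomially large $k$, one probe per task then suffices.

## 1 Introduction

A dispatcher in a large cluster should keep jobs out of queues while contacting few servers. For single-task jobs and $N$ servers at load $\lambda$, the power-of-$d$ policy cannot make waiting vanish when $d=O\big(\frac1{1-\lambda}\big)$ [2].

Weng and Wang [1] found that parallel jobs can do better. A job with $k$ exponential tasks takes about $\ln k$ time even on idle servers, so it can tolerate queues of length $o(\log k)$. They say that a policy has *zero queueing delay* if the mean job delay is asymptotic to this inherent delay. They study *batch-filling* [3], which samples $kd$ servers and repeatedly gives a task to the shortest sampled queue. For suitable ranges of $k$, they prove that it has zero queueing delay if

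$$d=\omega\left(\frac{1}{(1-\lambda)\log k}\right),\tag{1}$$

and that it does not if $d=\exp(o(\log N/\log k))$.

**Correlated tasks.** These results assume independent service times. In production traces, run times typically vary less within a job than between jobs [4]. The S&X model [5] captures this by giving the $i$th task of a job the service time $XS_i$, where the factor $X$ is common to the job. Weng and Wang simulated this model, saw the queueing delay trend toward zero, and left its analysis open [1, Section 7.2].

**Anonymous and general policies.** Batch-filling is *anonymous*: it sees the queue lengths of uniformly sampled servers and makes no use of their identities. We allow anonymous policies unlimited memory. A general policy may also choose which servers to probe and may send tasks to any server.

**Challenges and our results.** We take $1-\lambda=\beta N^{-\alpha}$ with $0<\alpha<1/2$, and assume $k/\log k=\Omega(\log N)$, $k\le N^{1/2-\alpha}$ and $d\ge 1$. The $S_i$ are exponential, and $X$ has a fixed law with mean one and $\mathbb E|\ln X|<\infty$. As in [1], a very small fraction of jobs may be dropped. We prove the following.

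| Policies | Further assumption on $X$ | Zero queueing delay |
|---|---|---|
| Batch-filling | nonconstant | fails if $\limsup d(1-\lambda)<1/2$ |
| Anonymous | nonconstant | is achievable if and only if (1) holds |
| General | bounded away from $0$ and $\infty$ | is achievable if and only if $\log(d\log k)=\omega\big(\frac{\log N}{\log k}\big)$ |

Any fixed positive correlation of this kind therefore returns batch-filling to the single-task barrier. Moreover, both scales in [1] become exact thresholds, for two different classes of policies. For example, let $k=\lfloor N^{0.1}\rfloor$ and $\alpha=0.3$, and let $X$ be $0.99$ or $1.01$ with equal probability. Anonymous policies then need $d=\omega(N^{0.3}/\log N)$, whereas a general policy needs only $d=1$.

The obstacle is that a fast job inherits the delay of slow jobs if it waits behind $k^{1-o(1)}$ of their tasks. For the lower bound, we must exclude every way of manipulating queue lengths so that they reveal which servers hold only fast tasks. We do this with a Lyapunov function whose drift bound holds under all anonymous policies. For the general upper bound, we sacrifice a vanishing fraction of jobs as thin *spacers*, learn which spacers are fast, and queue the other jobs behind those.

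**Notation.** Asymptotic notation refers to $N\to\infty$. A quantity is *negligible* if it is $N^{-\omega(1)}$. We write $x^+=\max\{x,0\}$.

**Related work.** Zero delay for single-task jobs is studied in [2, 6]. With independent service times, queues of length about $\log\frac1{1-\lambda}/\log d$ appear in the mean-field analysis of batch-filling [3], in power-of-$d$ with memory [7], and in the heavy-traffic analysis of Varma, Castro and Maguluri [8]. Comparing that length with $\log k$ suggests the scale $\exp(\log N/\log k)$. The point of our general upper bound is that this scale survives hidden correlation.

Gamarnik, Tsitsiklis and Zubeldia [9] prove delay lower bounds for symmetric dispatchers with limited memory, at fixed load and for single-task jobs. Periodic probing of all servers comes from van der Boor, Borst and van Leeuwaarden [10]. Our general lower bound uses the observation behind their throughput bound [11], that a short queue may empty between probes. Estimating a job's size from some of its tasks is the idea of Jajoo et al. [4].

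For parallel jobs, Wang et al. [12] analyze random routing, and Shneer and Stolyar [13] allow exchangeable component sizes at fixed job width and load. Zerom [14] treats a single split–merge queue with a latent factor. To our knowledge, no probe threshold was previously known for correlated tasks.

## 2 Model

There are $N$ servers with unlimited first-come-first-served queues, initially empty. Jobs arrive as a Poisson process of rate $\Lambda=N\lambda/k$. The service times of a job's tasks are $XS_1,\dots,XS_k$, where the $S_i$ are exponential with mean one. All of these variables are independent, within a job and across jobs. The law of the *factor* $X>0$ does not depend on $N$, and

$$\mathbb EX=1,\qquad \mathbb E|\ln X|<\infty .$$

Throughout, $\varepsilon=1-\lambda=\beta N^{-\alpha}$ with constants $0<\beta\le1$ and $0<\alpha<1/2$, and

$$k/\log k=\Omega(\log N),\qquad k\le N^{1/2-\alpha}.$$

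In particular,

$$k=\omega(\log N),\qquad \varepsilon^2N/k\ge\beta^2N^{1/2-\alpha}.\tag{2}$$

When a job arrives, the dispatcher either drops it or immediately and irrevocably assigns all its tasks. The tasks that one job sends to one server form a *chunk*. A task has *position* $p$ if $p-1$ tasks, counting those of its own job, are ahead of it when it is assigned.

The dispatcher knows the model parameters and may randomize and remember its history. It is not told factors or service times. Its only feedback comes from *probes*, each of which returns one server's current queue length. A policy has *probe overhead* $d$ if the long-run expected number of probes per arriving task is at most $d$. We always take $d\ge1$.

An *anonymous* policy with overhead $d$ works as follows. At each arrival, $kd\le N$ distinct servers are sampled uniformly and listed in random order. The dispatcher sees only the list of their queue lengths and assigns the tasks to entries of that list. Batch-filling is anonymous for any buffer limit, provided that ties are broken without using identities.

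Let $T$ be the time from a job's arrival until its last task finishes, with $T=0$ for a dropped job. The *inherent delay* is $T^*=X\max_iS_i$, so $\mathbb ET^*=(1+o(1))\ln k$. Define

$$\overline T=\limsup_{H\to\infty}\frac1{\Lambda H}\,\mathbb E\sum_{\text{jobs arriving in }[0,H]}T ,$$

and define the drop probability $p_{\rm d}$ in the same way from the indicator of a drop. A policy has **zero queueing delay** if

$$\overline T\le(1+o(1))\ln k\qquad\text{and}\qquad p_{\rm d}=o(\varepsilon).$$

This is the notion of [1], written with long-run averages so that no steady state has to be assumed. The condition on $p_{\rm d}$ holds for the finite-buffer policy in [1]. It prevents a policy from escaping heavy traffic by dropping jobs.

## 3 Main Results

**Achievability results.** The *idle-stacking* policy sets $h=\lceil 5/(\varepsilon d)\rceil$ and $m=\lceil k/h\rceil$. If at least $m$ sampled servers are idle, it splits the job as evenly as possible among $m$ of them. Otherwise it drops the job. This policy is anonymous and uses no memory.

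**Theorem 1.** *If $d=\omega\big(\frac1{(1-\lambda)\log k}\big)$, then idle-stacking has zero queueing delay, and $p_{\rm d}$ is negligible.*

**Theorem 2.** *Suppose that $X$ is bounded away from $0$ and $\infty$, and that*

$$\log(d\log k)=\omega\left(\frac{\log N}{\log k}\right).\tag{3}$$

*Then some policy with probe overhead $d$ has zero queueing delay and negligible $p_{\rm d}$.*

When $k=e^{o(\sqrt{\log N})}$, as in the impossibility theorem of [1], condition (3) says that $d=\exp(\omega(\log N/\log k))$.

**Impossibility results.** The next theorem is our main lower bound. Part (a) says that, at these overheads, correlation takes away an anonymous policy's ability to use busy servers.

**Theorem 3.** *Suppose that $X$ is not constant and that an anonymous policy with overhead $d$ has zero queueing delay.*

*(a) If $d=O\big(\frac1{1-\lambda}\big)$, then only an $o(1)$ fraction of tasks go to servers that were busy when their job arrived. The fraction is measured over the long horizons given by Lemma 4 below.*

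*(b) Necessarily $d=\omega\big(\frac1{(1-\lambda)\log k}\big)$.*

**Theorem 4.** *If $X$ is not constant and $\limsup d(1-\lambda)<1/2$, then batch-filling does not have zero queueing delay, whatever its buffer limit.*

The order $\frac1{1-\lambda}$ is tight. With buffer limit one and $d\ge5/\varepsilon$, batch-filling coincides with idle-stacking.

**Theorem 5.** *If $X$ is bounded above and any policy with probe overhead $d$ has zero queueing delay, then (3) holds.*

## 4 Proofs for Achievability Results (Theorems 1 and 2)

We use the following result of Weng and Wang.

**Lemma 1** ([1, Section 4]). *Let $h=o(\log k)$. Consider at most $k$ independent random variables, each a sum of at most $h$ independent mean-one exponentials. Their maximum has mean at most $(1+o(1))\ln k$.*

Suppose that all tasks of a job have position at most $h=o(\log k)$, and that the tasks already at its servers have factors at most $x$. By Lemma 1 and memorylessness, its expected delay given the past is at most

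$$(1+o(1))\,\mathbb E[\max\{X,x\}]\,\ln k.\tag{4}$$

**Proof sketch.** Idle-stacking applies (4) with $x=0$. The policy for Theorem 2 applies it with $x$ close to the smallest possible factor. Whenever a queue runs low, the policy adds a small chunk of a spacer job. It estimates each spacer's factor from the progress of all its chunks, and puts a much larger chunk of a regular job behind a spacer found to be fast. Since spacer chunks are small, few jobs are spacers. To keep servers busy, we divide them into pods that request jobs as needed. The pods are staggered so that their total demand stays just below the arrival rate.

### 4.1 Proof of Theorem 1

Here $h=o(\log k)$ and chunks have at most $h$ tasks, so (4) gives $\overline T\le(1+o(1))\ln k$.

Compare the system with one in which every job is admitted and each of its $m$ chunks gets a fresh server. At any time, the number of busy servers in the real system is at most the number in this one. The latter is compound Poisson, with mean at most $\lambda N$, jumps at most $k$ and variance at most $kN$. By Bernstein's inequality, at least $\varepsilon N/2$ real servers are idle, except with probability $\exp(-\varepsilon^2N/(10k))$. This is negligible by (2).

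In such a state, the sample contains on average at least $kd\varepsilon/2\ge2m$ idle servers. By the Chernoff bound for sampling without replacement [15], it contains fewer than $m$ with probability at most $e^{-m/4}$. This is negligible because $m\ge k/h=\omega(\log N)$. ∎

### 4.2 Proof of Theorem 2

Let $a>0$ be the essential infimum of $X$, and let $X\le b$. Fix $\delta>0$. We construct a policy with $\overline T\le(1+3\delta+o(1))\ln k$ and negligible $p_{\rm d}$. The theorem follows by letting $\delta$ tend to zero sufficiently slowly.

**Parameters.** Replacing $d$ by $\min\{d,\exp(\ln N/\sqrt{\ln k})\}$ preserves (3), so assume $d=N^{o(1)}$. Put

$$\psi=\frac{\ln k\,\ln(d\ln k)}{\ln N},\qquad g=\min\{\psi,\ln k\}^{1/6},\qquad h_i=\lceil g^{\,i-3}\ln k\rceil\quad(i=0,1,2).$$

Then $g\to\infty$, and each of $1,h_0,h_1,h_2,\ln k$ is of smaller order than the next.

Let $m_i=\lceil k/h_i\rceil$. A *spacer* job is split evenly among $m_1$ servers, and a *regular* job among $m_2$ servers. For large $N$, an even split among $m_i$ servers gives chunks of $h_i-1$ or $h_i$ tasks. Also put

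$$\tau=\frac2d,\qquad r=\lceil d\ln^4N\rceil,\qquad n=rm_1,\qquad \varepsilon'=\frac{\varepsilon}{\ln^3N},$$

$$G=\lfloor(1-\varepsilon/2)N/n\rfloor,\qquad J=\lfloor(1-\varepsilon')\Lambda\tau\rfloor .$$

By (2),

$$r+G=o(J),\qquad \min\{\varepsilon^2J,\ \varepsilon^2G\tau\}\ge N^{1/2-\alpha-o(1)}.\tag{5}$$

**The policy.** Form $G$ *pods* of $n$ servers and $\lfloor\varepsilon N/(2k)\rfloor$ *reserve blocks* of $k$ servers. Divide time into slots of length $\tau$, and probe all pod servers at the start of every slot.

The probes reveal how many tasks of each job have finished. Let $t_c=\tau\lceil ah_1/(4\tau)\rceil$. A spacer is tested $t_c$ time units after the start of its arrival slot. It becomes *certified* if at least $m_1t_c/(a+2\delta)$ of its tasks have finished by then.

A *session* begins in every slot $s$, on pod $s\bmod G$. It is cancelled if the pod is not empty. Otherwise it requests $r$ spacers, on disjoint sets of servers that cover the pod.

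At the start of each later slot, call a server *low* if it holds at most $2h_0$ tasks. Call it *clean* if it is low and all its tasks belong to certified jobs. The session makes the following requests, resolving choices by server index.

1. It forms as many disjoint sets of $m_2$ clean servers as possible and requests a regular job for each.
2. It divides the other low servers into sets of $m_1$ and requests a spacer for each. An incomplete last set is *padded* with other servers whose queue lengths, including the chunks just requested, are at most $2h_0+h_2$.

The session stops making requests once it has made $J$ of them or has lasted $G$ slots. It also stops if padding is impossible, if a request of the previous slot was not filled, or if one of its servers completed at least $h_0$ tasks in the previous slot.

The jobs arriving in a slot fill that slot's requests. The new session goes first, and each session's requests are filled in the order made. Up to $\lfloor2\varepsilon'\Lambda\tau\rfloor$ further jobs are offered to the reserve blocks in cyclic order. An offered block is probed and, if empty, receives one task per server. All other jobs are dropped.

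The probe rate is at most $Nd/2+2\varepsilon'\lambda N\le d\lambda N$, as required. No queue exceeds $2h_0+h_2+h_1\le2h_2$. By induction, at the start of every slot after the first, each server of a session that has not stopped holds more than $h_0$ tasks.

**Ideal sessions.** Attach independent service times to the $i$th request of each session, for $i\le J$, and give them to the job that fills that request. This does not change the law of the system.

The *ideal* version of a session uses the same service times and starts with an empty pod. Its initial requests are filled at the first $r$ arrival times of its first slot, if these exist. Every later request is filled at once. An ideal session depends only on its own service times and on the arrivals in its first slot. Hence the ideal sessions are i.i.d. up to a time shift.

A real session makes the same requests as its ideal version until it is cancelled or has an unfilled request, and it makes none afterwards. Indeed, the tasks present at the start of a slot finish at the same times in both versions, and each server has more than $h_0$ of them. So either some server completes $h_0$ tasks and both versions stop, or no new chunk enters service in either version. In the latter case, if all requests are filled, the two states agree at the end of the slot.

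The next two lemmas are proved in Appendix A.

**Lemma 2.** *Except with negligible probability, an ideal session has the following properties.*

- *It makes $J$ requests, the last one at least $\tau+2h_2\ln^2N$ time units before the end of its $G$ slots.*
- *None of its tasks takes longer than $\ln^2N$.*
- *It certifies no job whose factor exceeds $a+3\delta$.*

**Lemma 3.** *The expected number of spacers in an ideal session is $o(J)$.*

**Drops.** Let $A_s$ be the number of arrivals in slot $s$, and let $D_s$ be the number of requests made in that slot by ideal sessions. Then $D_s$ is a sum of at most $G$ independent terms, each at most $n/m_2+1=N^{o(1)}$.

For $s\ge G$, there is one session of each age $0,\dots,G-1$. So $\mathbb ED_s$ equals the expected total number of requests of one ideal session, which lies in $[J-1,J]$ by Lemma 2. For $s<G$ we have $\mathbb ED_s\le J$.

By Hoeffding's inequality, the Poisson tail bound and (5), both $D_s$ and $A_s$ are within $\varepsilon'\Lambda\tau/4$ of their means, except with negligible probability. In that case,

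$$D_s\le A_s,\qquad\text{and}\qquad A_s-D_s\le\lfloor2\varepsilon'\Lambda\tau\rfloor\ \text{ if }s\ge G.\tag{6}$$

Real requests are a subset of ideal requests, so a given slot has an unfilled request with negligible probability.

A session is cancelled only if its pod still holds a task from a session that began $jG$ slots earlier, for some $j\ge1$. For $j=1$, this has negligible probability by Lemma 2. For $j\ge2$, one of that session's $Jk$ tasks must take longer than $(j-1)G\tau/(2h_2)$. This has probability at most $Jk\exp(-(j-1)G\tau/(2bh_2))$, and the sum over $j$ is negligible.

Fix $s\ge G$ and take a union bound over the last $G$ slots. Except with negligible probability, exactly $D_s$ real requests are made in slot $s$ and (6) holds. Then every arrival fills a request or is offered to a reserve block. By Cauchy–Schwarz, the expected number of arrivals on the exceptional event is negligible too.

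Successive offers to one reserve block are at least $(1-o(1))\varepsilon/(4\varepsilon')-2\tau\ge\ln^2N$ time units apart. A job accepted there therefore causes at most $\lfloor T^*/\ln^2N\rfloor$ drops, which has negligible mean. Hence $p_{\rm d}$ is negligible.

**Delay.** A job on a reserve block has delay $T^*$. A regular job finds only tasks of certified jobs at its servers. Unless its session has certified a factor above $a+3\delta$, (4) bounds its expected delay by $(1+3\delta+o(1))\ln k$, because $\max\{X,a+3\delta\}\le X+3\delta$.

One session begins per slot, and $J\le\Lambda\tau$. By Lemmas 2 and 3, the remaining admitted jobs are an $o(1)$ fraction of all jobs. By (4), each has conditional expected delay at most $(b+o(1))\ln k$. Thus $\overline T\le(1+3\delta+o(1))\ln k$. ∎

## 5 Proofs for Impossibility Results (Theorems 3, 4 and 5)

In this section we average over a long interval $[0,H]$. The probability that a job has a property is the expected number of such jobs arriving in $[0,H]$, divided by $\Lambda H$. Fractions of tasks are defined likewise, with divisor $\lambda NH$. Functions of the state are averaged over both time and randomness. Since arrivals are Poisson, these are also the averages seen by arriving jobs.

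The lemmas of this section are proved in Appendix B.

**Lemma 4.** *Suppose that a policy has zero queueing delay. There are horizons $H=H(N)$, which may be taken as large as desired, and a positive integer $h=o(\log k)$ such that:*

1. *the fraction of dropped jobs is $o(1)$, and the average fraction of idle servers is at most $(1+o(1))\varepsilon$;*
2. *$\mathbb E[(T-T^*)^+]=o(\log k)$;*
3. *the average queue length is $o(h)$;*
4. *the fraction of tasks with position greater than $h$ is $o(1)$.*

We fix such $H\ge N$ and $h$, and call a task *shallow* if its position is at most $h$.

**Proof sketch.** We mark the busy servers whose most recent job is slow. We also give each busy server a weight, which acts as a lower bound on the relative likelihood of its being marked. The key step, Lemma 5, shows that an anonymous policy cannot separate the marks from the weights. Most tasks sent to busy servers find weight $k^{-o(1)}$. So a job that sends a constant fraction of its tasks to busy servers waits behind $k^{1-o(1)}$ slow tasks.

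### 5.1 Proof of Theorem 3

**What anonymity gives.** Condition on the history before an arrival, including the factors of all earlier jobs. Condition also on the sampled list and on the dispatcher's decision. The servers of queue length $q$ that receive tasks are then a uniformly random subset, of known size, of all servers of that length. These subsets are independent for different $q$. They are also independent of the new job's service times and of the remaining service times of the tasks present.

Let $p_q$ be the fraction of the servers of length $q$ that receive tasks. Every such server was sampled, so

$$\mathbb E[p_q\mid\text{history}]\le kd/N.\tag{7}$$

**Records, marks and weights.** Since $X$ is not constant, there is $x_*>0$ with

$$\mathbb P\{X<x_*\}>0,\qquad \pi:=\mathbb P\{x_*\le X<2x_*\}>0 .$$

The *level* of a job, and of its tasks, is $\ell=\lfloor\log_2(X/x_*)\rfloor$. Put $\rho_\ell=2^{-\ell-1}/x_*$. A task of level $\ell$ has service rate $1/X\in(\rho_\ell,2\rho_\ell]$.

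Whenever a server receives a chunk, we reset three labels that are used only in the analysis.

- Its *record* $\sigma$ lists the levels of the tasks already present, in service order, followed by one $0$ for each new task.
- It is *marked* if the new job has level $0$. Thus the record of a marked server lists the true levels of all its tasks.
- Its *weight* is set to $1$.

A busy server is in *cell* $C=(\sigma,j)$ while it serves the $j$th task of its record $\sigma$. Write $\rho_C=\rho_{\sigma_j}$. While a server is in $C$, its weight decays exponentially at rate $2\rho_C$. When it completes the task, its weight is multiplied by $\min\{1,\rho_C/\mu\}$, where $\mu$ is the task's true service rate. All servers in a cell have the same queue length $q$, and we write $p_C=p_q$.

Let $Y_C$ be the total weight in $C$, let $Z_C$ be the number of marked servers in $C$, and put

$$V_C=\pi Y_C-Z_C .$$

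Let $L=\sqrt{h\ln k}$, so that $h=o(L)$ and $L=o(\log k)$. A record is *simple* if $\sum_j(1+|\sigma_j|)\le L$. All sums over $C$ below run over cells with simple records.

**Lemma 5.** *Under every anonymous policy, the average of $\sum_CV_C^+$ is at most $k^{o(1)}\sqrt{Nk}$.*

**Most weights are not small.** Call a busy server *typical* if its record is simple and its weight is at least $e^{-L}$. We claim that only an $o(1)$ fraction of tasks are shallow and go to busy servers that are not typical.

Give a task $v$ of level $\ell$ and service time $XS$ the cost

$$c(v)=1+|\ell|+2S+XS/x_* .$$

Its mean $\bar c$ is finite. During the service and completion of $v$, the logarithm of the weight falls by at most $c(v)$. Indeed, if the record shows the true level of $v$, it falls by at most $2\rho_\ell XS+\ln2\le2S+1$. If the record shows $0$, it falls by at most $XS/x_*+(1+|\ell|)\ln2$.

For a task $u$ sent to a busy server, let $\mathcal A(u)$ be the set of tasks present just after the previous job was assigned to that server. The server is typical when $u$ arrives provided that $\sum_{v\in\mathcal A(u)}c(v)\le L$.

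A given task $v$ belongs to $\mathcal A(u)$ for at most $2h$ shallow tasks $u$. At most $h$ of them arrive while $v$ is present, because they all queue behind $v$. The others belong to the first chunk assigned after $v$ leaves, which has at most $h$ shallow tasks. By Markov's inequality, the fraction in the claim is at most $2h\bar c/L=o(1)$.

**Proof of (a).** Suppose that, along a subsequence, a fraction at least $3\gamma>0$ of tasks go to busy servers. Condition on the history, list and decision at an arrival. Let $\theta\le k$ be the conditional expected number of the job's shallow tasks that go to typical servers. By the claim and Lemma 4, $\mathbb E\theta\ge2\gamma k$. Hence $\mathbb P\{\theta\ge\gamma k\}\ge\gamma$.

A server receives at most $h$ shallow tasks, so $\theta\le he^L\sum_Cp_CY_C$. Let $M$ be the number of marked busy servers with simple records that receive tasks. Its conditional mean is

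$$\overline M=\sum_Cp_CZ_C\ \ge\ \frac{\pi\theta}{he^L}-R,\qquad\text{where } R=\sum_Cp_CV_C^+ .$$

Since $d=O(N^\alpha)$ and $k\le N^{1/2-\alpha}$, we have $d\sqrt{k/N}=O(k^{-1/2})$. So (7) and Lemma 5 give

$$\mathbb ER\le\frac{kd}N\,k^{o(1)}\sqrt{Nk}\le k^{1/2+o(1)} .$$

Also $he^L=k^{o(1)}$. By Markov's inequality, $\overline M\ge k^{1-o(1)}$ with probability at least $\gamma-o(1)$. Conditionally, $M$ is a sum of independent hypergeometric variables, so its variance is at most $\overline M$. Therefore $M\ge k^{1-o(1)}$ with probability at least $\gamma-o(1)$.

The last task already present at each of these $M$ servers has factor at least $x_*$. The remaining service times of these tasks are independent exponentials. So, with probability at least $\gamma-o(1)$, the job waits behind a task whose remaining service time is at least $(1-o(1))x_*\ln k$.

This event is independent of the job's own service times. Choose $x'<x_*$ with $\mathbb P\{X\le x'\}>0$. With probability at least $\mathbb P\{X\le x'\}-o(1)$, we have $T^*\le(1+o(1))x'\ln k$. Hence

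$$\mathbb E[(T-T^*)^+]\ge\big(\gamma\,\mathbb P\{X\le x'\}\,(x_*-x')-o(1)\big)\ln k ,$$

which contradicts Lemma 4.

**Proof of (b).** Otherwise $d\varepsilon\ln k$ is bounded along a subsequence, on which (a) applies. A job samples on average at most $(1+o(1))kd\varepsilon$ idle servers, and each takes at most $h$ shallow tasks. So the fraction of tasks that are shallow and go to idle servers is at most $(1+o(1))hd\varepsilon=o(1)$. By (a) and Lemma 4, this fraction is $1-o(1)$, a contradiction. ∎

### 5.2 Proof of Theorem 4

Suppose that batch-filling has zero queueing delay. By Theorem 3 and Lemma 4, $d\ge N^{\alpha/2}$ for large $N$, and a fraction $1-o(1)$ of tasks are shallow and go to idle servers. We bound this fraction from above. Let $B$ be the number of servers that hold at most one task.

Consider first a job that sees $B\ge2N/d$. By Chebyshev's inequality, it samples at least $k$ such servers with probability $1-O(1/k)$. In that case all its tasks have position at most two, so each idle server gets at most two. These jobs contribute at most $2d\varepsilon+o(1)$ to the fraction.

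For the other jobs, divide time into windows of length $s=d^{-1/2}$. In a window, let $t$ be the first arrival time at which a job sees $B<2N/d$. Consider the chunks given to idle servers from $t$ to the end of the window. Fewer than $2N/d$ of them are the first such chunk at a server that was counted in $B$ at time $t$. For every other one, the last task completed by the server started and finished inside the window. That task has service time at most $s$, and distinct chunks give distinct tasks.

The number of these chunks per arriving task is therefore at most

$$O\left(\frac1{ds}\right)+\mathbb P\{XS_1\le s\}=O\left(\frac1{\log N}\right),$$

by Markov's inequality for $|\ln(XS_1)|$. Each chunk has at most $h=o(\log N)$ shallow tasks, so these jobs contribute $o(1)$.

We conclude that $1-o(1)\le2d\varepsilon+o(1)$, contrary to the assumption. ∎

### 5.3 Proof of Theorem 5

Let $X\le b$. Call a probe or an assignment a *contact*. For large $H$, the expected number of contacts in $[0,H]$ is at most $3dNH$.

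Put $s=1/(12d)$, and choose a server and a time $t\in[0,H-s]$ uniformly. Let $\mathcal E$ be the event that the server holds at most $h$ tasks at time $t$ and is not contacted during $(t,t+s]$. By Lemma 4 and Markov's inequality, $\mathbb P(\mathcal E)\ge3/4-o(1)$.

The dispatcher learns nothing from this server until it probes it. Hence, given the history up to $t$, the event $\mathcal E$ is independent of the remaining service times at the server. Each of these is at most $s/h$ with probability at least $1-e^{-s/(bh)}\ge(1+bh/s)^{-1}$. If $\mathcal E$ occurs and all of them are this short, the server is idle at time $t+s$. Thus

$$(1+o(1))\,\varepsilon\ \ge\ \tfrac12\,(1+12bdh)^{-h}.$$

It follows that $h\ln(1+12bdh)\ge\alpha\ln N-O(1)$. Since $h=o(\log k)$, we have $1+12bdh\le d\ln k$ for large $N$, and (3) follows. ∎

## 6 Discussion of the Earlier Simulations

The correlated experiment in [1] uses an exponential $X$, with $\alpha=0.3$, $k=\lfloor\ln^2N\rfloor$ and

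$$d(1-\lambda)=4\Big/\left\lceil\frac{\log k}{\log\log k}\right\rceil .$$

The right side tends to zero, so Theorem 4 applies. Along this sequence of systems, the relative queueing delay does not tend to zero.

This does not conflict with the reported data. By the values tabulated in [1, Appendix D], $d(1-\lambda)$ lies between $0.9$ and $1.5$ in every run. At the largest size, $N=65536$, the overhead is $d=36.5$, while $1/(1-\lambda)\approx27.9$. The experiment does not reach the range where $d$ is small compared with $1/(1-\lambda)$.

## 7 Conclusions

In the regime of Section 2, a nonconstant hidden factor forces batch-filling to use order $\frac1{1-\lambda}$ probes per task. The saving of Weng and Wang can be recovered by stacking a job's tasks on idle servers, and no anonymous policy saves more. When the factor is bounded away from $0$ and $\infty$, a dispatcher that tracks individual servers needs only $N^{o(1)}$ probes per task, with exact threshold (3).

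Theorem 2 does not cover an exponential factor, and its policy chooses which servers to probe. We do not know whether either restriction can be removed. We also leave open the exact constant for batch-filling in Theorem 4.

## References

[1] W. Weng and W. Wang. Achieving zero asymptotic queueing delay for parallel jobs. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020. arXiv:2004.02081.

[2] X. Liu and L. Ying. On achieving zero delay with power-of-$d$-choices load balancing. *IEEE INFOCOM*, 2018.

[3] L. Ying, R. Srikant and X. Kang. The power of slightly more than one sample in randomized load balancing. *Math. Oper. Res.* 42(3), 2017.

[4] A. Jajoo, Y. C. Hu, X. Lin and N. Deng. A case for task sampling based learning for cluster job scheduling. *USENIX NSDI*, 2022. arXiv:2108.10464.

[5] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf and B. Van Houdt. A better model for job redundancy: decoupling server slowdown and job size. *IEEE/ACM Trans. Netw.* 25(6), 2017.

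[6] D. Mukherjee, S. Borst, J. van Leeuwaarden and P. Whiting. Universality of power-of-$d$ load balancing in many-server systems. *Stochastic Systems* 8(4), 2018.

[7] J. Anselmi and F. Dufour. Power-of-$d$-choices with memory: fluid limit and optimality. *Math. Oper. Res.* 45(3), 2020.

[8] S. M. Varma, F. Castro and S. T. Maguluri. Power-of-$d$ choices load balancing in the sub-Halfin-Whitt regime. arXiv:2208.07539.

[9] D. Gamarnik, J. Tsitsiklis and M. Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. *Ann. Appl. Probab.* 30(2), 2020.

[10] M. van der Boor, S. Borst and J. van Leeuwaarden. Hyper-scalable JSQ with sparse feedback. *Proc. ACM Meas. Anal. Comput. Syst.* 3(1), 2019.

[11] M. van der Boor, S. Borst and J. van Leeuwaarden. Optimal hyper-scalable load balancing with a strict queue limit. *Performance Evaluation*, 2021.

[12] W. Wang, M. Harchol-Balter, H. Jiang, A. Scheller-Wolf and R. Srikant. Delay asymptotics and bounds for multitask parallel jobs. *Queueing Systems* 91, 2019.

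[13] S. Shneer and A. Stolyar. Large-scale parallel server system with multi-component jobs. *Queueing Systems* 98, 2021.

[14] D. Zerom. Exact analysis of a split–merge queue with latent Erlang-factor dependent subtask times. arXiv:2609.21146.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## Appendix A: Proofs of Lemmas 2 and 3

### A.1 Proof of Lemma 2

Each of the following events has negligible probability.

1. *Fewer than $r$ jobs arrive in the first slot.* This follows from (5) and the Poisson tail bound.

2. *Some server completes at least $h_0$ tasks in one slot.* The number of completions is dominated by a Poisson variable of mean $\tau/a$. So each of the $nG\le N$ server–slot pairs has probability at most $(2e/(adh_0))^{h_0}$. We have $h_0\ge\sqrt{\ln k}$ and $h_0\ge\ln k/\sqrt\psi$. Hence $dh_0\to\infty$ and
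$$h_0\ln(dh_0)\ge\tfrac12h_0\ln(d\ln k)\ge\tfrac12\sqrt\psi\,\ln N=\omega(\log N).$$

3. *One of the $Jk$ tasks takes longer than $\ln^2N$.* The probability is at most $Jk\,e^{-(\ln^2N)/b}$.

4. *The total work of the $J$ jobs exceeds $(1+\varepsilon/4)Jk$.* The work of one job divided by $k$, say $\xi$, satisfies $\mathbb E\xi=1$ and $\mathbb Ee^{\xi/(2b)}\le2$. Bernstein's inequality gives probability $e^{-\Omega(\varepsilon^2J)}$.

5. *A job with factor above $a+3\delta$ is certified.* At most $m_1$ of its tasks are in service at once. The number finished by its test is therefore dominated by a Poisson variable of mean $m_1t_c/(a+3\delta)$. Since $m_1t_c=\Theta(k)$, the probability is at most $Je^{-\Omega(k)}$, which is negligible by (2).

Assume that none of these events occurs.

We first check that padding is always possible. Suppose that a server is ineligible, so its queue length including requested chunks exceeds $2h_0+h_2$. Its latest chunk must then be a padding chunk from an earlier slot, and it has completed fewer than $h_1$ tasks since receiving it. That chunk was therefore assigned within the last $h_1\ln^2N$ time units. At most $m_1$ servers are used as padding per slot. So the number of ineligible servers is at most $m_1h_1\ln^2N/\tau\le n-m_1$, and padding is possible.

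Now suppose that the session is still running at the start of a slot, $t$ time units after it began. All $n$ servers have been busy throughout $[\tau,t]$, so

$$n(t-\tau)\le(1+\varepsilon/4)Jk\le(1-3\varepsilon/4)N\tau .$$

Hence $G\tau-t\ge\varepsilon N\tau/(4n)-2\tau$. By (5), this exceeds $\tau+2h_2\ln^2N$. The session can therefore stop only by making its $J$th request, and it does so with the stated margin. ∎

### A.2 Proof of Lemma 3

There are at most $r$ initial spacers and at most $G$ padded spacers. Consider any other spacer. Call it *useful* if it passes its test and, at the test time, at least half of its chunks still contain more than $2h_0$ tasks. Under first-come-first-served, this event does not depend on later assignments or on whether the session stops.

Let $\pi_\delta=\mathbb P\{X\le a+\delta\}>0$. We claim that, given the past at its request, the spacer is useful with probability at least $\pi_\delta/2$.

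Condition on its factor $X\le a+\delta$. All its servers are low, so each chunk waits for a time of mean at most $2bh_0=o(t_c)$. Also $t_c/X\to\infty$ and $t_c/X\le(1+o(1))h_1/4$. By the law of large numbers, each chunk has $(1+o(1))t_c/X$ tasks finished at the test with probability $1-o(1)$, uniformly in the conditioning. By Markov's inequality, with probability $1-o(1)$ this holds for $(1-o(1))m_1$ chunks. The spacer is then useful, which proves the claim.

Let $U$ be the number of useful spacers. Take a chunk of a useful spacer that contains more than $2h_0$ tasks at the test time. Consider the next chunk that the session gives to the same server.

- For at most $n$ such chunks, there is no next chunk.
- For at most $m_1G$ of them, the next chunk is padding.
- In every other case the server was low when it got the next chunk. This happened after the test, and the server held only tasks of the certified spacer, so it was clean. The next chunk is then regular, unless the server was one of the fewer than $m_2$ clean servers left over in that slot.

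There are at most $m_2J$ regular chunks. Hence

$$\tfrac12m_1U\le n+m_1G+m_2G+m_2J .$$

Since $m_2=o(m_1)$, (5) gives $U\le2r+4G+2Jm_2/m_1=o(J)$. The expected number of spacers is therefore at most $r+G+2\,\mathbb EU/\pi_\delta=o(J)$. ∎

## Appendix B: Lemmas Needed for Impossibility Results

### B.1 Proof of Lemma 4

*Part 1.* Fix a large $N$. The expected number of tasks present, integrated over $[0,H]$, is at most $k$ times the expected sum of the delays of jobs arriving in $[0,H]$. This is $O(H)$. So there are arbitrarily large $H$ at which the expected number of tasks present is at most a constant $C_N$.

By memorylessness, the expected unfinished work at such an $H$ is the expected sum of the factors of the tasks present. This is at most

$$C_N\sqrt H+\lambda NH\,\mathbb E[X;X>\sqrt H],$$

which is $o(H)$ as $H\to\infty$.

We can therefore choose $H(N)$, as large as desired, so that three bounds hold: the expected unfinished work is $o(\varepsilon NH)$, the drop fraction is $o(\varepsilon)$, and $\mathbb ET\le(1+o(1))\ln k$. Admission is independent of a job's service times, so the expected admitted work is $(1-o(\varepsilon))\lambda NH$. Subtracting the unfinished work gives the expected total busy time, and part 1 follows.

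*Part 2.* Admitted jobs have $T\ge T^*$, and $\mathbb E[T^*;\text{admitted}]=(1+o(1))\ln k$. Subtracting this from $\mathbb ET$ proves part 2.

*Part 3.* Fix $\eta>0$, and call a task *late* if it waits at least $\eta\ln k$ before entering service. Condition on a job's factor, its assignment, and the remaining service times of the tasks already present. Reveal the job's variables $S_i$ in order of position. Whether a task is late is known before its own $S_i$ is revealed.

Let $k'=\lceil k/\ln k\rceil$. The probability that there are at least $k'$ late tasks, and that the first $k'$ all have $S_i<\ln k-2\ln\ln k$, is thus at most

$$(1-\ln^2k/k)^{k'}\le1/k .$$

Also, with probability $1-o(1)$, both $\max_iS_i\le\ln k+\ln\ln k$ and $3X\ln\ln k\le\frac\eta2\ln k$. So, outside an event of probability $o(1)$, a job with at least $k'$ late tasks has $T-T^*\ge\frac\eta2\ln k$. By part 2, the proportion $F$ of a job's tasks that are late tends to zero in probability.

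Let $W$ be the mean delay of a task. Then

$$W\le1+\eta\ln k+\mathbb E[(T-T^*)^+]+\mathbb E[FT^*].$$

The last term is $o(\log k)$, because $\mathbb E|T^*/\ln k-X|\to0$ makes $T^*/\ln k$ uniformly integrable. As $\eta$ is arbitrary, $W=o(\log k)$. Put

$$w=W^{2/3}(\ln k)^{1/3},\qquad h'=\lceil W^{1/3}(\ln k)^{2/3}\rceil,\qquad h=h'+1 .$$

Then $W=o(w)$, $w=o(h')$ and $h=o(\log k)$. The average queue length is at most $\lambda W=o(h)$.

*Part 4.* At most a fraction $W/w=o(1)$ of tasks wait $w$ or longer. Consider a task with position greater than $h$ that waits less than $w$. The $h'$ tasks immediately ahead of it had not started when it arrived, so their service times sum to less than $w$. At least half of them have service time at most $2w/h'$.

Each task is among the $h'$ immediate predecessors of at most $h'$ tasks. By double counting, the fraction of tasks under consideration is at most $2\,\mathbb P\{XS_1\le2w/h'\}=o(1)$. ∎

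### B.2 Proof of Lemma 5

Since $\sum_{\ell\in\mathbb Z}4^{-1-|\ell|}=5/12$, the number of simple records is at most $4^L\sum_{q\ge1}(5/12)^q\le4^L$. So there are at most $L4^L$ cells with simple records, and each satisfies $2^{-L}\le x_*\rho_C\le2^L$.

Consider the bounded Lyapunov function

$$\Phi=\sum_C\rho_C\,(V_C^+)^2 ,$$

which is zero at time $0$. We compute drifts given the history, including the factors of the jobs that have arrived. At jumps we use

$$\big((x+y)^+\big)^2\le(x^+)^2+2x^+y+y^2 .$$

*First-order effect of arrivals.* Condition also on the list and the decision. Each server in $C$ receives a chunk with the same probability $p_C$. Removing these servers changes $V_C$ by $-p_CV_C$ in expectation.

Each receiving server then enters a cell that does not depend on the new job's factor. There it contributes $\pi-\mathbf 1\{\text{the new job has level }0\}$, which has conditional mean zero. The first-order effect of an arrival on $\Phi$ is therefore

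$$-2\sum_C\rho_C\,p_C\,(V_C^+)^2\le0 .$$

*First-order effect of service.* For $C=(\sigma,j)$, let $C^-=(\sigma,j-1)$. Terms involving $C^-$ are zero when $j=1$.

A server in $C^-$ with weight $w$ and service rate $\mu$ carries weight into $C$ at rate $\mu w\min\{1,\rho_{C^-}/\mu\}\le\rho_{C^-}w$. Decay alone removes weight from $C$ at rate $2\rho_CY_C$. So the drift of $Y_C$ due to service and decay is at most

$$\rho_{C^-}Y_{C^-}-2\rho_CY_C .$$

A marked server in a cell $C$ has service rate in $(\rho_C,2\rho_C]$. So the drift of $Z_C$ due to service is at least

$$\rho_{C^-}Z_{C^-}-2\rho_CZ_C .$$

The corresponding drift of $V_C$ is thus at most $\rho_{C^-}V_{C^-}-2\rho_CV_C$. Put $y_C=\rho_CV_C^+$. Each cell precedes at most one other, so the first-order effect on $\Phi$ is at most

$$\sum_C\big(2y_Cy_{C^-}-4y_C^2\big)\le-2\sum_Cy_C^2 .$$

*Second-order terms.* One server contributes at most $1$ in absolute value to any $V_C$. So the squared changes of the $V_C$ sum to at most $2$ at a completion, and to at most $4k^2$ at an arrival. Their expected total over $[0,H]$ is at most $2\lambda NH+4k^2\Lambda H\le6NkH$.

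Combining the three estimates gives

$$0\le\mathbb E\,\Phi(H)\le-2\,\mathbb E\int_0^H\sum_Cy_C^2\,dt+\frac{2^L}{x_*}\,6NkH .$$

Since $\rho_C\ge2^{-L}/x_*$, the average of $\sum_C(V_C^+)^2$ is at most $3x_*8^LNk$. By Cauchy–Schwarz, the average of $\sum_CV_C^+$ is at most $\sqrt{3x_*L\,32^LNk}$. This is $k^{o(1)}\sqrt{Nk}$, because $L=o(\log k)$. ∎
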